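\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\irg}[2]{[#1\!:\!#2]}
\newcommand{\eps}{\varepsilon}
\newcommand{\CPP}{\mathcal{CPP}}
\newcommand{\KK}{\mathcal K}
\newcommand{\PP}{\mathcal P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\GG}{\mathcal G}
\newcommand{\XX}{\mathcal X}
\newcommand{\FF}{\mathcal F}
\newcommand{\Ab}{\mathsf A}
\newcommand{\Fb}{\mathsf F}
\newcommand{\Mb}{\mathsf M}
\newcommand{\Xb}{\mathsf X}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\f}{\mathbf f}
\newcommand{\e}{\mathbf e}
\newcommand{\p}{\mathbf p}
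\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\dd}{\mathbf d}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\val}{\mathrm{val}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Concealed constraint violations yield sharp gaps for set-completely positive relaxations under arrowhead specification pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix completion allows one large completely positive constraint to be traded for many small ones. For a quadratic problem with $m$ linear inequalities this leads to an arrowhead pattern with one block per inequality, and Gabl recently gave sufficient conditions under which nothing is lost. We show how far such results can go. Under a Slater condition, the sparse relaxation is exact for all quadratic objectives if and only if one inequality implies all others on the ground cone. For maximizing a quadratic form under $m$ packing constraints, the relaxation with one block for every set of $w<m$ constraints has worst-case ratio $\frac14(1+\sqrt{m-w+\eta})^2$, where $|\eta|\le1$. If the blocks must agree on all moments up to degree $2r$, the ratio is $(1+o(1))(4(m-w))^{1/r}/16$ for fixed $r$ and $m-w\to\infty$. The lower bounds use indefinite objectives over a nonnegative orthant whose dimension is linear in $m$ for fixed $r$. Finally, for every fixed $m\ge5$ it is NP-hard to tell whether the relaxation with one block per inequality is exact or off by a factor of at least $m/4$, even if an optimal solution and factorizations of all its blocks are given.
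\end{abstract}

\section{Introduction}

The subject of this text is the price of replacing a set-completely positive matrix constraint by constraints on principal submatrices. The price is zero if every admissible choice of the submatrices can be completed to a member of the original cone. We ask how large it can be otherwise.

Completion is always possible for positive semidefinite matrices with chordal patterns \cite{grone} and for completely positive matrices with block-clique patterns \cite{drew}. These theorems underlie the sparse reformulations in \cite{fukuda,kim}; see \cite{kojima} for recent exactness results in the semidefinite case. Burer's completely positive reformulation \cite{burer09,burer12} of a quadratic problem often has an arrowhead pattern, which is chordal but not block-clique. The resulting sparse relaxations have nevertheless performed very well in experiments on two-stage problems \cite{bomze,gabl23}.

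Gabl \cite{gabl25} proved a conditional completion theorem for arrowhead patterns of width one. He applied it to problems with linear inequalities, where each slack variable receives its own block, and derived ex-post certificates of exactness. His Section~5 leaves open whether the relaxation gap can always be closed. One may also hope to weaken his conditions by using wider blocks, redundant constraints, or higher moments.

We show that the gap cannot always be closed, and for packing constraints we quantify what each of these remedies achieves in the worst case. We know of no earlier bounds on the worst-case ratio of these relaxations. The closest results are much more favorable. The semidefinite relaxation for maximizing a quadratic form over $m$ concentric ellipsoids loses a factor $O(\log m)$ \cite{nrt}. For packing integer programs, convexifying one row at a time comes within a factor of two of convexifying all aggregated rows \cite{bodur}. Here, exact convexification of one row at a time loses a factor of about $m/4$.

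Our construction combines three known tools: moment matching by Chebyshev polynomials \cite{karlin,wu}, events of limited independence that cover a probability space \cite{bgp,rama}, and the splitting of a bit into random shares, as in \cite{isw}. We first fix notation and describe the relaxations.

\subsection{Notation and preliminaries}

Our notation largely follows \cite{gabl25}. We write $\irg{l}{k}=\{l,\dots,k\}$, denote the all-ones vector by $\e$, and let $\mathcal S^n$ be the space of symmetric matrices of order $n$. A ground cone is a closed convex cone $\KK\subseteq\R^n$. Its dual is $\KK^*$, its relative interior is $\mathrm{ri}(\KK)$, and $\CPP(\KK)=\conv\{\x\x\T\colon\x\in\KK\}$.

Apart from one Gaussian vector in Section~\ref{sec:conceal}, all random vectors take finitely many values. We write $\uu\sim_{2r}\vv$ if every polynomial of degree at most $2r$ has the same mean at $\uu$ and at $\vv$, and we use the same symbol for distributions. The point mass at $h$ is $\delta_h$, and $\alpha^k$ is the distribution of $k$ independent samples from $\alpha$.

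Let $T_r$ be the Chebyshev polynomial of the first kind of degree $r\ge1$, and put
\begin{equation}\label{eq:tau}
\tau_r(u)=T_r(2u-1)^2=\frac{16^r}{4}\prod_{l=1}^r(u-\zeta_l)^2,\qquad\text{where }\zeta_1,\dots,\zeta_r\in(0,1).
\end{equation}
This polynomial is nonnegative and is at most one on $[0,1]$. It maps $[1,\infty)$ increasingly onto itself, with inverse
\[
h_r(s)=\cosh^2\Big(\frac{\operatorname{arcosh}\sqrt s}{2r}\Big),\qquad\text{in particular}\quad h_1(s)=\frac{1+\sqrt s}{2}.
\]

\begin{prop}\label{prop:cheb}
The function $h_r^2$ is increasing and concave on $[1,\infty)$. Moreover $h_r(s)^2\ge(4s)^{1/r}/16$, and for fixed $r$ the ratio of the two sides tends to one as $s\to\infty$.
\end{prop}
\begin{proof}
Each function $u\mapsto(\sqrt u-\zeta_l)^2=u-2\zeta_l\sqrt u+\zeta_l^2$ is positive, increasing and convex on $[1,\infty)$. Products inherit these properties, so they hold for $u\mapsto\tau_r(\sqrt u)$, whose inverse is $h_r^2$. The remaining claims follow by comparing \eqref{eq:tau} with its leading term.
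\end{proof}

\subsection{Sparse relaxations of inequality-constrained problems}

Let $\Fb\in\R^{m\times n}$ have rows $\f_i\T$, let $\dd\in\R^m$, and define
\[
\PP_I=\{\x\in\KK\colon\f_i\T\x\le d_i,\ i\in I\}\quad\text{for }I\subseteq\irg1m,\qquad\PP=\PP_{\irg1m}.
\]
We assume that $\PP\ne\emptyset$ and maximize a quadratic function over $\PP$. The sparse relaxation of \cite[Section~6]{gabl25} replaces $\x\x\T$ by $\Xb$ in the objective and requires, for all $i\in\irg1m$,
\begin{equation}\label{eq:blocks}
\begin{bmatrix}1&\x\T&y_i\\ \x&\Xb&\z_i\\ y_i&\z_i\T&Y_i\end{bmatrix}\in\CPP(\R_+\times\KK\times\R_+),\qquad
\begin{aligned}\f_i\T\x+y_i&=d_i,\\ \f_i\T\Xb\f_i+2\f_i\T\z_i+Y_i&=d_i^2.\end{aligned}
\end{equation}
These blocks form a partial matrix of order $1+n+m$ with arrowhead pattern. The unspecified entries correspond to products of distinct slack variables. We call the common northwest submatrix of order $n+1$ the \emph{head}. The partial matrix is \emph{completable} if it has a completion in $\CPP(\R_+\times\KK\times\R_+^m)$.

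\subsection{From partial matrices to moments}

For $\FF\subseteq\R^n$ let
\[
\GG_r(\FF)=\mathrm{cl}\conv\big\{([1,\x\T]\T)^{\otimes2r}\colon\x\in\FF\big\}.
\]
This is the closure of the set of moment arrays, up to degree $2r$, of random vectors in $\FF$. Any polynomial inequality of degree at most $2r$ that is valid on $\FF$ gives a linear inequality on $\GG_r(\FF)$, which we call its linearization.

We use \cite[Theorem~1]{burer12} in the following form. If $\mathcal C$ is a ground cone and $\FF=\{\z\in\mathcal C\colon\mathbf b_i\T\z=d_i,\ i\in I\}$ is nonempty, then
\[
\GG_1(\FF)=\left\{\begin{bmatrix}1&\z\T\\ \z&\mathsf Z\end{bmatrix}\in\CPP(\R_+\times\mathcal C)\colon\mathbf b_i\T\z=d_i,\ \mathbf b_i\T\mathsf Z\mathbf b_i=d_i^2,\ i\in I\right\}.
\]

\begin{lem}\label{lem:bridge}
Passing to the head maps the solutions of \eqref{eq:blocks} bijectively onto $\bigcap_{i=1}^m\GG_1(\PP_{\{i\}})$. A solution is completable if and only if its head lies in $\GG_1(\PP)$.
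\end{lem}
\begin{proof}
Let $\mathsf L_I$ be the injective linear map that appends to $[1,\x\T]\T$ the slacks $d_i-\f_i\T\x$, $i\in I$. Consider the matrices in $\CPP(\R_+\times\KK\times\R_+^{|I|})$ with northwest entry one that satisfy the equations in \eqref{eq:blocks} for $i\in I$. By the quoted theorem, these are exactly the matrices $\mathsf L_I\Mb\mathsf L_I\T$ with $\Mb\in\GG_1(\PP_I)$. Apply this with $I=\{i\}$ and with $I=\irg1m$, noting that the equations involve only specified entries.
\end{proof}

The lemma suggests a family of stronger relaxations. The relaxation of \emph{width} $w$ and \emph{order} $r$ maximizes the linearized objective over
\[
\XX_{r,w}=\bigcap_{|I|=w}\GG_r(\PP_I).
\]
The relaxation \eqref{eq:blocks} is the case $r=w=1$. For $r=1$ and general $w$, there is one set-completely positive block of order $1+n+w$ for every choice of $w$ constraints. For $r>1$ the blocks are tensors, as in \cite{pena}. Since each block is convexified exactly, $\XX_{r,1}$ is already at least as tight as Lasserre's relaxation of order $r$ \cite{lasserre} when $\KK=\R^n_+$.

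We measure the gap on \emph{packing problems}, by which we mean problems
\begin{equation}\label{eq:pack}
\val=\sup\{\x\T\Ab\x\colon\x\in\KK,\ \Fb\x\le\e\},\qquad\f_1,\dots,\f_m\in\KK^*,\quad0<\val<\infty.
\end{equation}
Example~5 of \cite{gabl25} has this form after a change of sign. Let $\rho_r(m,w)\ge1$ be the supremum of the optimal value over $\XX_{r,w}$ divided by $\val$. The supremum runs over all packing problems with $m$ constraints, in any dimension and with any ground cone.

\subsection*{Contribution and outline}

In Section~\ref{sec:exact} we show that, under a Slater condition, all solutions of \eqref{eq:blocks} are completable only if one inequality implies the others on $\KK$ (Theorem~\ref{thm:exact}). Section~\ref{sec:cond} builds packing problems with a large gap from random vectors that satisfy a condition on their moments (Theorem~\ref{thm:cond}). Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}, which determines $\rho_1(m,w)$ up to an additive constant and $\rho_r(m,w)$ asymptotically for each fixed $r$. The moment condition is verified in Section~\ref{sec:conceal}. In Section~\ref{sec:app} we treat blocks of order $r=1$ built from arbitrary valid inequalities (Theorem~\ref{thm:agg}) and the complexity of ex-post certification (Theorem~\ref{thm:hard}).

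\section{Exactness under arrowhead pattern of width one}\label{sec:exact}

The completion theorem \cite[Theorem~10]{gabl25} assumes that the set of feasible heads is bounded and has only extreme points of rank one. In \cite[Proposition~13]{gabl25} the latter property is derived from the condition that one constraint implies all others. For strictly feasible systems of inequalities, no weaker condition can work.

\begin{thm}\label{thm:exact}
Assume that $\Fb\x_0<\dd$ for some $\x_0\in\mathrm{ri}(\KK)$. Then the following are equivalent:
\begin{enumerate}
\item[a)] Every solution of \eqref{eq:blocks} is completable.
\item[b)] The relaxation \eqref{eq:blocks} is exact for every quadratic objective, linear terms included.
\item[c)] $\PP=\PP_{\{i\}}$ for some $i\in\irg1m$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:bridge}, c) implies a) and a) implies b). Suppose that c) fails. On the span $\mathcal V$ of $\KK$, write the $l$-th constraint as $\gamma_l(\x)\le1$, where $\gamma_l(\x)=\f_l\T(\x-\x_0)/(d_l-\f_l\T\x_0)$.

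The set $\KK\setminus\PP$ has nonempty interior in $\mathcal V$. Hence it contains a point $\y_1$ at which any two of the $\gamma_l$ differ unless they coincide on $\mathcal V$. Let $i$ maximize $\gamma_i(\y_1)$. Next choose $\y_2\in\PP_{\{i\}}\setminus\PP$ and let $j$ maximize $\gamma_j(\y_2)$. Both maxima exceed one, so
\[
\p_1=\x_0+\frac{\y_1-\x_0}{\gamma_i(\y_1)}\quad\text{and}\quad\p_2=\x_0+\frac{\y_2-\x_0}{\gamma_j(\y_2)}
\]
lie in $\PP\cap\mathrm{ri}(\KK)$. The constraints active at $\p_1$ are those with $\gamma_l=\gamma_i$ on $\mathcal V$, and $\gamma_i(\p_2)<1$. Thus no constraint is active at both points.

Put $\x(t)=\frac{1-t}2\p_1+\frac{1+t}2\p_2$. For some $\lambda>1$, every $\PP_{\{l\}}$ contains $\x(\lambda)$ or $\x(-\lambda)$. The distributions with mean zero on $\{-1,\lambda\}$ and on $\{-\lambda,1\}$ both have second moment $\lambda$. Their images under $\x(\cdot)$ therefore have the same moment matrix, and it lies in $\XX_{1,1}$. The objective $-(1-\gamma_i)(1-\gamma_j)$ is nonpositive on $\PP$ and equals $c(t^2-1)$ at $\x(t)$, for some $c>0$. Its relaxed value is at least $c(\lambda-1)>0$, so b) fails.
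\end{proof}

\begin{exmp}
Take the feasible set $\{\x\in\R_+^2\colon x_1+2x_2\le1,\ 2x_1+x_2\le1\}$ of \cite[Example~5]{gabl25}. For the first block, put weights $\frac34$ and $\frac14$ on the points $(\frac15,\frac25)$ and $(\frac35,0)$. For the second block, exchange the coordinates. This gives the solution
\[
\frac1{50}\begin{bmatrix}50&15&15&5&5\\15&6&3&3&0\\15&3&6&0&3\\5&3&0&2&*\\5&0&3&*&2\end{bmatrix}
\]
of \eqref{eq:blocks}, whose only positive semidefinite completion has $*=-1$. Up to scaling and permutation, its last four rows and columns form the noncompletable matrix of \cite[Example~2.23]{berman}.
\end{exmp}

\section{A conditional lower bound on the relaxation gap}\label{sec:cond}

To obtain a large gap, each block should be represented by a distribution that obeys the constraints of that block but always violates some other constraint badly. The shared moments must not reveal the violation. We say that \emph{$k$ coordinates conceal the level $h>1$ at order $r$} if there are a finitely supported distribution $\alpha$ on $[0,1]$ and a random vector $\vv$ in $[0,h]^k$ such that
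\begin{equation}\label{eq:conceal}
\max_jv_j=h\ \text{ always},\qquad\vv\sim_{2r}\alpha^k.
\end{equation}
We postpone the study of this condition to Section~\ref{sec:conceal}.

We also need a quadratic objective that rewards a violation. Variables that record which constraint is violated would expose it to the shared moments. The next lemma avoids this by storing the record in parities. The formula $\Phi$ matters only in Section~\ref{sec:app}. Elsewhere it consists of the empty clause and is thus unsatisfiable.

\begin{lem}\label{lem:lift}
Let $r,m\ge1$, $h>1$ and $\eps\in(0,1)$. Let $\Phi$ be a Boolean formula in conjunctive normal form with at most three literals per clause. There are $n$, $\Ab\in\mathcal S^n$ and an entrywise positive $\Fb\in\R^{m\times n}$ with the following properties, where $t$ denotes the first coordinate of $\x$.
\begin{enumerate}
\item[a)] We have $\x\T\Ab\x\le t^2$ on $\R^n_+$. If $\Phi$ is unsatisfiable, then
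\[
\x\T\Ab\x\le\frac{1+\eps}{(1-\eps)^2h^2}\qquad\text{for all }\x\in\R^n_+\text{ with }\Fb\x\le\e.
\]
\item[b)] Let $\uu$ be a random vector in $[0,h]^m$. Assume that $\max_iu_i=h$ always, or that $\Phi$ is satisfiable. Then $\uu$ has a \emph{lift}, a random vector $\x$ in $\R^n_+$ that always satisfies
\[
t=1,\qquad\x\T\Ab\x=1,\qquad(1-\eps)\uu\le\Fb\x\le(1-\eps)\uu+\eps\e.
\]
The moments of the lift up to degree $2r$ depend only on those of $\uu$ up to degree $2r$.
\item[c)] If $\Phi$ is the empty clause, then $n=O(16^rm)$, and $n=23m+15$ for $r=1$.
\item[d)] Let $r=1$. Fix $m$, rational $h$ and $\eps$, and a random vector $\uu$ with rational values and probabilities and with $\max_iu_i=h$ always. Then $\Ab$, $\Fb$ and the distribution of the lift are rational and can be computed from $\Phi$ in polynomial time.
\end{enumerate}
\end{lem}
\begin{proof}
Consider bits $b_0,\dots,b_m$ together with the variables of $\Phi$, and the following rules:
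\[
\begin{array}{lll}
\text{if }b_{i-1}=0\text{ and }b_i=1,&\text{then }u_i-ht\ge0&(i\in\irg1m),\\
\text{if }b_m=0,&\text{then }-t\ge0,&\\
\text{if }b_0=1\text{ and the clause }C\text{ is false},&\text{then }-t\ge0&(C\text{ a clause of }\Phi).
\end{array}
\]
Each premise involves at most four bits. If $\Phi$ is unsatisfiable, every assignment of the bits makes some premise true.

Represent each bit as the sum modulo two of its own $q=2r+1$ binary \emph{shares}. For each share $j$, introduce two variables $a_{j,0}$ and $a_{j,1}$. Let $\nu$ run over all pairs consisting of a rule and an assignment $\sigma$ of the shares in its premise that makes the premise true. Define the linear form
\[
L_\nu=(\text{left-hand side of the rule's conclusion})+h\sum_ja_{j,1-\sigma_j},
\]
where the sum runs over those at most $4q$ shares, and introduce a variable $z_\nu$. The vector $\x$ consists of $t$, $\uu$, all $a_{j,0},a_{j,1}$ and all $z_\nu$. With $c=5qh$ we set
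\begin{gather*}
\Pi(\x)=\sum_ja_{j,0}a_{j,1}+\sum_\nu(L_\nu-z_\nu)^2,\qquad
\x\T\Ab\x=t^2-(1+1/\eps)c^2\,\Pi(\x),\\
\f_i\T\x=(1-\eps)u_i+\frac{\eps}{nc}\,\e\T\x .
\end{gather*}

For a), the first claim holds because $\Pi\ge0$ on $\R_+^n$. Let $\Phi$ be unsatisfiable, let $\x\in\R^n_+$, and put $\delta=\sqrt{\Pi(\x)}$. For every share choose $\sigma_j$ with $a_{j,1-\sigma_j}\le a_{j,\sigma_j}$, so that $a_{j,1-\sigma_j}\le\delta$. This assignment makes some premise true. The corresponding form satisfies $L_\nu\ge z_\nu-\delta\ge-\delta$, so the left-hand side of the conclusion is at least $-(1+4qh)\delta\ge-c\delta$. Whichever rule it is, we obtain $t\le\max_iu_i/h+c\delta$. Hence
\[
t^2\le(1+\eps)\big(\max_iu_i/h\big)^2+(1+1/\eps)c^2\,\Pi(\x).
\]
Since $\Fb\x\le\e$ implies $u_i\le1/(1-\eps)$, the second claim follows.

For b), put $t=1$ and choose bits, depending on $\uu$, that obey all rules. If some $u_i$ equals $h$, take the first such $i$, set $b_l=1$ exactly for $l\ge i$, and set the variables of $\Phi$ to zero. Otherwise set all $b_l=1$ and use a satisfying assignment of $\Phi$. Given $\uu$, draw the shares $\omega_j$ uniformly among those that represent these bits. Conditionally on $\uu$, any $2r$ shares are then independent fair bits.

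Put $a_{j,1}=\omega_j$, $a_{j,0}=1-\omega_j$ and $z_\nu=L_\nu$. If $\omega$ agrees with the assignment in $\nu$, then $L_\nu\ge0$ because the rule is obeyed. If not, the sum in $L_\nu$ is at least one, and $L_\nu\ge-h+h=0$. Thus $\x\in[0,c]^n$ and $\Pi(\x)=0$, which gives the displayed properties. Moreover, $\x$ is a fixed affine function of $(\uu,\omega)$. A monomial of degree at most $2r$ in $(\uu,\omega)$ that contains $l$ distinct shares has mean $2^{-l}$ times the mean of its $\uu$-part. This proves the claim on the moments.

For c), counting variables gives $n=1+m+2q(m+1)+16^rm+2\cdot4^r$.

For d), we only need a smaller sample space for the shares. Label the $N$ bits by distinct nonzero vectors $\mathbf g\in\mathbb F_2^l$, where $2^l\le2N$. Draw $\mathbf s_1,\mathbf s_2\in\mathbb F_2^l$ independently and uniformly. Give the bit $b$ with label $\mathbf g$ the shares $\mathbf g\T\mathbf s_1$, $\mathbf g\T\mathbf s_2$ and $b+\mathbf g\T(\mathbf s_1+\mathbf s_2)$. Up to constants, the shares are distinct nonzero linear forms over $\mathbb F_2$, so any two are independent fair bits. This is all that b) requires, and there are at most $4N^2$ outcomes for each value of $\uu$.
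\end{proof}

\begin{thm}\label{thm:cond}
Suppose that $k$ coordinates conceal the level $h$ at order $r$. Then $\rho_r(k+w,w)\ge h^2$ for every $w\ge1$. The bound is approached by problems with $\KK=\R^n_+$, entrywise positive $\Fb$, and $n$ as in Lemma~\ref{lem:lift}~c) with $m=k+w$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:lift} with the empty clause. For $|I|=w$, let $\uu^I$ consist of independent samples from $\alpha$ in the positions $I$ and an independent copy of $\vv$ from \eqref{eq:conceal} in the other $k$ positions. Then $\uu^I\sim_{2r}\alpha^m$ and $\max_iu^I_i=h$ always.

The lift of $\uu^I$ takes values in $\PP_I$, and its moments up to degree $2r$ do not depend on $I$. They therefore form a point of $\XX_{r,w}$ with objective value one. On the other hand, $\val\le(1+\eps)(1-\eps)^{-2}h^{-2}$. Also $\val>0$, because a small positive multiple of any value of a lift is feasible. Let $\eps\to0$.
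\end{proof}

\begin{rem}
In these problems all sets $\PP_{\{i\}}$ are compact, so conditions i$'$ and ii$'$ of \cite[Theorem~10]{gabl25} hold. For $r=w=1$ and small $\eps$, the partial matrix even has a doubly nonnegative completion. Indeed, the moment matrix of a lift and all its slacks is a positive semidefinite completion. As $\eps\to0$, its new entries $\E(1-\f_i\T\x)(1-\f_j\T\x)$ tend to $(1-\mu)^2$, where $\mu$ is the mean of $\alpha$. We have $\mu<1$, since $\alpha=\delta_1$ would force $\vv=\e$. Hence the lower bound persists if the full doubly nonnegative relaxation is added to \eqref{eq:blocks}.
\end{rem}

\section{A sharp gap theorem}\label{sec:main}

We now combine Theorem~\ref{thm:cond} with a matching upper bound. The levels that can be concealed are supplied by Proposition~\ref{prop:conceal} below.

\begin{thm}\label{thm:main}
Let $r\ge1$, $1\le w<m$ and $k=m-w$. Then $\rho_r(m,w)=h_r(s)^2$ for a number $s\ge1$ that satisfies:
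\begin{enumerate}
\item[a)] $k/(2r+1)\le s\le k+1$;
\item[b)] $s\ge k-1$ if $r=1$;
\item[c)] $s\ge\theta k$ if $\theta\in(0,1)$ and $k$ exceeds a bound that depends only on $r$ and $\theta$.
\end{enumerate}
In particular,
\begin{equation}\label{eq:order1}
\tfrac14\big(1+\sqrt{m-w-1}\big)^2\le\rho_1(m,w)\le\tfrac14\big(1+\sqrt{m-w+1}\big)^2,
\end{equation}
and for fixed $r$, uniformly in $w$,
\begin{equation}\label{eq:orderr}
\rho_r(m,w)=(1+o(1))\frac{(4k)^{1/r}}{16}\qquad\text{as }k\to\infty.
\end{equation}
\end{thm}
\begin{proof}
Consider a packing problem \eqref{eq:pack} and fix a set $I$ with $|I|=w$. For $\x\in\PP_I$ let $\phi(\x)=\max\{1,\f_1\T\x,\dots,\f_m\T\x\}$. Since $\x/\phi(\x)$ is feasible, $\x\T\Ab\x\le\val\cdot\phi(\x)^2$. The number $\phi(\x)$ equals one or $\f_j\T\x$ for some $j\notin I$. Therefore
\[
\tau_r(\phi(\x))\le1+\sum_{j\notin I}\tau_r(\f_j\T\x).
\]
By Proposition~\ref{prop:cheb}, the function $h_r^2$ is increasing and lies below its tangent at $k+1$, whose slope we call $\lambda\ge0$. It follows that
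\[
\x\T\Ab\x\le\val\cdot\Big(h_r(k+1)^2+\lambda\sum_{j\notin I}\big(\tau_r(\f_j\T\x)-1\big)\Big)\qquad\text{on }\PP_I.
\]
This inequality has degree at most $2r$, so its linearization holds on $\XX_{r,w}$. So does the linearization of $\tau_r(\f_j\T\x)\le1$ for every $j$, because $0\le\f_j\T\x\le1$ on any $\PP_{I'}$ with $j\in I'$. Thus $\rho_r(m,w)\le h_r(k+1)^2$, which defines $s$ and gives $s\le k+1$.

Now let $s_0$ be one of the claimed lower bounds on $s$. There is nothing to prove if $s_0\le1$. Otherwise $k$ coordinates conceal the level $h_r(s_0)$ by Proposition~\ref{prop:conceal}, and Theorem~\ref{thm:cond} gives $s\ge s_0$. Finally, \eqref{eq:order1} follows from the formula for $h_1$, and \eqref{eq:orderr} follows from Proposition~\ref{prop:cheb}.
\end{proof}

The worst case is thus governed by the number of constraints that a block omits. The relaxation \eqref{eq:blocks} loses a factor of about $m/4$. The exponentially many blocks that contain half of all constraints still lose a factor of about $m/8$. The upper bound uses only one block and $k$ scalar inequalities, so all further conic constraints together improve \eqref{eq:order1} by at most an additive constant.

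Higher moments help more than wider blocks. By a) and Proposition~\ref{prop:cheb} we always have $\rho_r(m,w)\ge k^{1/r}/48$, so a bounded ratio requires $r=\Omega(\log k)$. That order also suffices: if $k\to\infty$ and $r/\ln k\to c\in(0,\infty)$, then a) gives $\rho_r(m,w)\to\cosh^4(1/(4c))$.

\section{Discussion of the concealment condition}\label{sec:conceal}

It remains to construct random vectors satisfying \eqref{eq:conceal}. Consider the nodes $\xi_l=\cos^2(l\pi/(4r))$, $l\in\irg0{2r}$, which decrease from one to zero, and their Lagrange basis polynomials $\ell_l$ of degree $2r$. We have $\tau_r(\xi_l)=1$ for even $l$ and $\tau_r(\xi_l)=0$ for odd $l$. Interpolation therefore gives
\begin{equation}\label{eq:lagr}
\sum_{l\text{ even}}\ell_l(h)=\tau_r(h),\qquad\sum_{l=0}^{2r}\ell_l(h)\,\xi_l^j=h^j\quad\text{for }j\in\irg0{2r},
\end{equation}
with $0^0=1$. The leading coefficient of $\ell_l$ has sign $(-1)^l$, and so does $\ell_l(h)$ for $h>1$. We begin with a classical fact about a single coordinate; compare \cite{karlin,wu}.

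\begin{lem}\label{lem:one}
Let $h>1$ and $0<p\le1/\tau_r(h)$. There are distributions $\alpha,\beta$ on the nodes with $\alpha\sim_{2r}p\delta_h+(1-p)\beta$. They are rational if $r=1$ and $h,p$ are rational.
\end{lem}
\begin{proof}
By \eqref{eq:lagr} we may take
\[
\alpha=p\sum_{l\text{ even}}\ell_l(h)\delta_{\xi_l}+(1-p\tau_r(h))\delta_0,\qquad
(1-p)\beta=p\sum_{l\text{ odd}}|\ell_l(h)|\delta_{\xi_l}+(1-p\tau_r(h))\delta_0 .
\]
For $r=1$ the nodes are $1,\frac12,0$.
\end{proof}

A single coordinate can thus take the value $h$ with probability $1/\tau_r(h)$. We must arrange these events so that at least one always occurs. Cases a) and b) below use events of limited independence, as studied in \cite{bgp,rama}. Case c), which gives the sharp constant in \eqref{eq:orderr}, makes the events disjoint instead. The resulting error in the moments is repaired by adjusting the other coordinates.

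\begin{prop}\label{prop:conceal}
In each of the following cases, $k$ coordinates conceal the level $h>1$ at order $r$:
\begin{enumerate}
\item[a)] $\tau_r(h)\le k/(2r+1)$;
\item[b)] $r=1$ and $\tau_1(h)\le k-1$;
\item[c)] $\tau_r(h)=\theta k$, where $\theta\in(0,1)$ and $k$ is large enough in terms of $r$ and $\theta$.
\end{enumerate}
In case b), all values and probabilities can be chosen rational if $h$ is rational.
\end{prop}
\begin{proof}
For a) and b) it suffices to find a number $0<p\le1/\tau_r(h)$ and a random nonempty set $J\subseteq\irg1k$ with
\begin{equation}\label{eq:indep}
\Pr(S\subseteq J)=p^{|S|}\qquad\text{whenever }|S|\le2r.
\end{equation}
Indeed, take $\alpha,\beta$ from Lemma~\ref{lem:one}, put $v_j=h$ for $j\in J$, and draw the other entries independently from $\beta$. Then any $2r$ entries are independent with distribution $p\delta_h+(1-p)\beta$, and \eqref{eq:conceal} follows.

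In case a) let $q=2r+1$ and $p=q/k<1$. Let $\pi_0,\dots,\pi_k$ be the binomial probabilities with parameters $k$ and $p$, and set
\[
\pi_j'=\pi_j-(-1)^j\binom qj\pi_0 .
\]
Then $\pi'_0=0$, and $\pi_j'\ge0$ because $\pi_j/\pi_0\ge\binom kj(q/k)^j\ge\binom qj$. The $q$-th finite difference annihilates polynomials of degree at most $2r$, so $\pi'$ is a distribution with $\pi'\sim_{2r}\pi$. Draw $|J|$ from $\pi'$, and then draw $J$ uniformly among the sets of that size. The probability in \eqref{eq:indep} is the mean of a polynomial of degree $|S|$ in $|J|$. Hence it has the same value $p^{|S|}$ as under $\pi$.

In case b) let $p=1/(k-1)$. Take $J=\irg1k$ with probability $p^2$, and otherwise a uniformly random singleton. Then \eqref{eq:indep} holds, since $p^2+(1-p^2)/k=p$.

In case c) we fix $r,\theta$ and let $k\to\infty$, so that $h\to\infty$. Put $c_l=\lim_{h\to\infty}\ell_l(h)/\tau_r(h)$. The positive $c_l$ are those with even $l$, and they sum to one by \eqref{eq:lagr}. As $\theta<1$, we can fix a distribution $\alpha$ on the nodes, independent of $k$, with weights $\alpha_l>\max\{\theta c_l,0\}$. Let $\mu_j$ be its $j$-th moment. The real numbers $n_l=k\alpha_l-\ell_l(h)$ satisfy
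\begin{equation}\label{eq:counts}
\frac{n_l}k\to\alpha_l-\theta c_l>0,\qquad h^j+\sum_ln_l\xi_l^j=k\mu_j\quad\text{for }j\in\irg0{2r}.
\end{equation}
Let $\mathcal V_k$ be the finite set of vectors in $\R^k$ with one entry equal to $h$ and all other entries among the nodes. Define the normalized power sums $\mathbf s(\vv)\in\R^{2r}$ by
\[
s_j(\vv)=k^{-1/2}\sum_{i=1}^k(v_i^j-\mu_j),\qquad j\in\irg1{2r}.
\]

We claim that for every $\z\in\R^{2r}$ there are $\vv_k\in\mathcal V_k$ with $\mathbf s(\vv_k)\to\z$. Put $z_0=0$ and solve the Vandermonde system $\sum_lg_l\xi_l^j=z_j$, $j\in\irg0{2r}$. By \eqref{eq:counts}, the numbers $n_l+\sqrt k\,g_l$ sum to $k-1$ and are positive for large $k$. Round each of them up or down so that the sum is preserved, and use the results as the multiplicities of the nodes in $\vv_k$. Then \eqref{eq:counts} gives $\mathbf s(\vv_k)=\z+O(k^{-1/2})$, as claimed.

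Let $\psi(\z)$ be the vector of all nonconstant monomials of degree at most $2r$ in $\z\in\R^{2r}$, and let $\uu$ have distribution $\alpha^k$. The vector $\mathbf s(\uu)$ is a normalized sum of bounded, centered, independent and identically distributed vectors. By the central limit theorem, its moments converge to those of a Gaussian vector $\y$. This Gaussian is nondegenerate because $\alpha$ has $2r+1$ atoms.

It follows that $\E\psi(\y)$ is an interior point of $\conv\psi(\R^{2r})$. Otherwise, separation would give a nonconstant polynomial that is nonnegative on $\R^{2r}$ and has mean zero at $\y$, which is impossible. Hence $\E\psi(\y)$ is interior to the convex hull of finitely many points $\psi(\z_1),\dots,\psi(\z_N)$. This property survives small perturbations of all $N+1$ points. By the claim, for all large $k$,
\[
\E\psi(\mathbf s(\uu))\in\conv\{\psi(\mathbf s(\vv))\colon\vv\in\mathcal V_k\}.
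\]
So there is a random vector $\vv$ in $\mathcal V_k$ with $\mathbf s(\vv)\sim_{2r}\mathbf s(\uu)$. A symmetric polynomial of degree at most $2r$ is a polynomial of degree at most $2r$ in the first $2r$ power sums, so it has the same mean at $\vv$ and at $\uu$. After permuting the entries of $\vv$ uniformly at random, the same holds for every polynomial of degree at most $2r$. This proves \eqref{eq:conceal}.
\end{proof}

\begin{exmp}
Let $r=1$, $k=10$ and $h=2$. With probability $1/81$ set all entries of $\vv$ to $2$. Otherwise set one random entry to $2$ and the other nine to $1/2$. Then $\E v_i=\E v_i^2=2/3$ and $\E v_iv_j=4/9$ for $i\ne j$. These are the moments of ten independent bits with mean $2/3$. By Theorem~\ref{thm:cond}, there are packing problems with $11$ constraints and $268$ variables on which \eqref{eq:blocks} overestimates the optimum by a factor of at least $3.99$.
\end{exmp}

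\section{Application to redundant constraints and ex-post certificates}\label{sec:app}

The certificates in \cite[Theorem~17]{gabl25} apply the completion theorem to auxiliary constraints that are read off from an optimal solution. This raises two questions: how much can additional constraints strengthen the relaxation, and how much can be learned from an optimal solution? Throughout this section $r=1$.

For the first question we adapt the multi-row aggregation closure of \cite{bodur}. Intersect the sets $\GG_1(\QQ)$ over \emph{all} sets $\QQ\supseteq\PP$ that are cut out of $\KK$ by at most $w$ linear inequalities. Let $\bar\rho(m,w)$ be the worst-case ratio of this relaxation on packing problems with $m$ constraints. Although it has infinitely many blocks, its ratio remains linear in $m$ up to width $\sqrt m$.

\begin{thm}\label{thm:agg}
For $1\le w<m$,
\[
\tfrac1{144}\min\{m,(m/w)^2\}\le\bar\rho(m,w)\le\min\{m,\lceil m/w\rceil^2\}.
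\]
\end{thm}
\begin{proof}
We have $\bar\rho(m,w)\le\rho_1(m,1)\le m$ by \eqref{eq:order1}. Next, split the constraints into $w$ groups of size at most $\lceil m/w\rceil$, and define $\QQ$ by the average of the constraints in each group. Since all $\f_i\in\KK^*$, we get $\QQ\subseteq\lceil m/w\rceil\PP$. This proves the upper bound.

For the lower bound put $H=\lfloor\frac12\min\{\sqrt m,m/w\}\rfloor$ and $h=(1+H)/2$. It suffices to show $\bar\rho(m,w)\ge(h/3)^2$, and we may assume $h>3$. Let $p=1/H^2=1/\tau_1(h)$ and $k=2H^2\le m/2$. Draw a uniformly random set $J\subseteq\irg1k$ whose size is $1$, $2$ or $4$ with probabilities $2(1-p)/3$, $p$ and $(1-p)/3$. Then
\[
\E|J|=2=kp,\qquad\E|J|(|J|-1)=4-2p=k(k-1)p^2,
\]
so \eqref{eq:indep} holds. We obtain $\alpha$ and $\vv$ satisfying \eqref{eq:conceal}, where at most four entries of $\vv$ exceed one.

Take the problem from Lemma~\ref{lem:lift} with level $h/3$ and the empty clause, and consider one of the sets $\QQ$. By linear programming duality, each of its inequalities is implied on $\R^n_+$ by an inequality $\bl\T\Fb\x\le1$ with $\bl\in\R^m_+$ and $\e\T\bl=1$. At most $wH\le m/2$ positions have weight larger than $1/H$ in one of these vectors $\bl$. Form $\uu$ by placing $\vv$ in $k$ of the other positions and independent samples from $\alpha$ everywhere else. Then
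\[
\bl\T\uu\le1+4(h-1)/H\le3
\]
for each of the vectors $\bl$, so the lift of $\uu/3$ takes values in $\QQ$. As $\uu\sim_2\alpha^m$, the moment matrix of the lift does not depend on $\QQ$. It is therefore feasible for the relaxation, with objective value one. We conclude as in Theorem~\ref{thm:cond}.
\end{proof}

We turn to the second question. Testing complete positivity is NP-hard \cite{dickinson}, so we assume that this work has been done: each block is supplied as a rational convex combination of matrices $\z\z\T$ with rational $\z\ge\mathbf 0$. We call such a solution \emph{factorized}.

\begin{thm}\label{thm:hard}
Fix $m\ge5$. Suppose we are given a rational packing problem with $\KK=\R^n_+$, with $m$ constraints and with bounded feasible set, together with a factorized optimal solution of \eqref{eq:blocks} of value one. It is NP-hard to distinguish between the following cases:
\begin{enumerate}
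\item[a)] The given solution is completable, and hence $\val=1$.
\item[b)] $\val\le4/m$.
\end{enumerate}
\end{thm}
\begin{proof}
Since $m\ge5$, we have $1+\sqrt{m-3}>\sqrt m$. Fix a rational $h$ with $\sqrt m/2<h\le h_1(m-3)$, and a rational $\eps\in(0,1)$ with $(1+\eps)(1-\eps)^{-2}h^{-2}\le4/m$. By Proposition~\ref{prop:conceal}~b), $m-2$ coordinates conceal $h$ at order one, with rational $\alpha$ and $\vv$.

Given an instance $\Phi$ of 3-SAT, apply Lemma~\ref{lem:lift} with $m-1$ constraints and add $t\le1$ as the $m$-th constraint. For $i<m$ form $\uu^{\{i\}}$ as in the proof of Theorem~\ref{thm:cond}. Its lift, together with the $i$-th slack, factorizes the $i$-th block. Any one of these lifts also factorizes the last block, since $t=1$. The blocks have a common head and can be computed in polynomial time by Lemma~\ref{lem:lift}~d). The resulting solution has value one. It is optimal because $\x\T\Ab\x\le t^2\le1$ on $\PP_{\{m\}}$.

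If $\Phi$ is unsatisfiable, then b) holds by Lemma~\ref{lem:lift}~a). If $\Phi$ is satisfiable, a random vector with distribution $\alpha^{m-1}$ also has a lift. This lift takes values in $\PP$, and its moment matrix is the given head. Then a) holds by Lemma~\ref{lem:bridge}.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, every valid polynomial-time ex-post test therefore misses some completable optimal solutions. This remains true if the test is only asked to certify a ratio below $m/4$.

\section*{Conclusion and outlook}

For strictly feasible systems of inequalities, the completion theorem of \cite{gabl25} cannot be extended beyond the case in which one inequality implies the others. For packing problems we determined the worst-case loss of the sparse relaxation for every width, up to an additive constant for matrix blocks and asymptotically for every fixed higher order. For matrix blocks, redundant inequalities change the order of this loss only beyond width $\sqrt m$, and a factorized optimal solution does not make the loss easy to detect.

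These are worst-case statements. The instances have indefinite objectives with large penalty terms, and their dimension grows with $m$, so they do not conflict with the good practical performance reported in \cite{bomze,gabl23}. It would be interesting to know the exact value of $s$ in Theorem~\ref{thm:main}, and the least dimension in which the ratio \eqref{eq:orderr} can be approached.

\begin{thebibliography}{99}

\bibitem{bgp} I.~Benjamini, O.~Gurel-Gurevich, and R.~Peled. On $K$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

\bibitem{berman} A.~Berman and N.~Shaked-Monderer. \emph{Completely Positive Matrices}. World Scientific, 2003.

\bibitem{bodur} M.~Bodur, A.~Del~Pia, S.~S. Dey, M.~Molinaro, and S.~Pokutta. Aggregation-based cutting-planes for packing and covering integer programs. \emph{Mathematical Programming}, 171:331--359, 2018.

\bibitem{bomze} I.~M. Bomze, M.~Gabl, F.~Maggioni, and G.~C. Pflug. Two-stage stochastic standard quadratic optimization. \emph{European Journal of Operational Research}, 299(1):21--34, 2022.

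\bibitem{burer09} S.~Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. \emph{Mathematical Programming}, 120(2):479--495, 2009.

\bibitem{burer12} S.~Burer. Copositive programming. In \emph{Handbook on Semidefinite, Conic and Polynomial Optimization}, pages 201--218. Springer, 2012.

\bibitem{dickinson} P.~J.~C. Dickinson and L.~Gijben. On the computational complexity of membership problems for the completely positive cone and its dual. \emph{Computational Optimization and Applications}, 57:403--415, 2014.

\bibitem{drew} J.~H. Drew and C.~R. Johnson. The completely positive and doubly nonnegative completion problems. \emph{Linear and Multilinear Algebra}, 44(1):85--92, 1998.

\bibitem{fukuda} M.~Fukuda, M.~Kojima, K.~Murota, and K.~Nakata. Exploiting sparsity in semidefinite programming via matrix completion I: General framework. \emph{SIAM Journal on Optimization}, 11(3):647--674, 2001.

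\bibitem{gabl23} M.~Gabl. Sparse conic reformulation of structured QCQPs based on copositive optimization with applications in stochastic optimization. \emph{Journal of Global Optimization}, 87(1):221--254, 2023.

\bibitem{gabl25} M.~Gabl. Conic optimization techniques yield sufficient conditions for set-completely positive matrix completion under arrowhead specification pattern. arXiv:2509.19348, 2025.

\bibitem{grone} R.~Grone, C.~R. Johnson, E.~M. S\'a, and H.~Wolkowicz. Positive definite completions of partial Hermitian matrices. \emph{Linear Algebra and its Applications}, 58:109--124, 1984.

\bibitem{isw} Y.~Ishai, A.~Sahai, and D.~Wagner. Private circuits: Securing hardware against probing attacks. In \emph{Advances in Cryptology, CRYPTO 2003}, pages 463--481. Springer, 2003.

\bibitem{karlin} S.~Karlin and W.~J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

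\bibitem{kim} S.~Kim, M.~Kojima, and K.-C. Toh. Doubly nonnegative relaxations are equivalent to completely positive reformulations of quadratic optimization problems with block-clique graph structures. \emph{Journal of Global Optimization}, 77:513--541, 2020.

\bibitem{kojima} M.~Kojima, S.~Kim, and N.~Arima. Local-to-global exactness of SDP relaxations for sparse QCQPs. arXiv:2606.21823, 2026.

\bibitem{lasserre} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM Journal on Optimization}, 11(3):796--817, 2001.

\bibitem{nrt} A.~Nemirovski, C.~Roos, and T.~Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. \emph{Mathematical Programming}, 86:463--473, 1999.

\bibitem{pena} J.~Pe\~na, J.~C. Vera, and L.~F. Zuluaga. Completely positive reformulations for polynomial optimization. \emph{Mathematical Programming}, 151:405--431, 2015.

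\bibitem{rama} A.~K. Ramachandra and K.~Natarajan. Tight probability bounds with pairwise independence. arXiv:2006.00516, 2020.

\bibitem{wu} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47(2):857--883, 2019.

\end{thebibliography}
\end{document}
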